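\documentclass{amsart}
\usepackage{natbib}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}

\def\M{\mathcal M}
\def\X{\mathcal X}
\def\C{\tilde{\mathcal X}}

\begin{document}

\title[Metric cones and CAT($k$) spaces]{Metric cones and CAT($k$) spaces: a short proof of the cone theorem of Kobayashi and Wynn}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{CAT(0), CAT($k$), curvature, metric cone, half-angle formula}

\begin{abstract}
Kobayashi and Wynn attach to a geodesic metric space a family of cones indexed by $\beta>0$. Their cone theorem says that the cone over a CAT($k$) space is CAT(0) for $\beta\leq\pi/\sqrt{k}$, and that a CAT(0) cone stays CAT(0) when $\beta$ is reduced. A short proof of the full theorem is given, starting from the definitions. The CAT(0) property of the cone is one trigonometric inequality in the base, and the half-angle formula shows that this inequality persists as the curvature parameter grows. The same step disposes of triangles too large to have a spherical comparison triangle, for which the standard proof needs a separate geometric argument.
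\end{abstract}
\maketitle

\section{Introduction}

The behaviour of a mean on a metric space depends on the curvature of the space. \citet{kw} turn this into a method of data analysis: they place the data space inside a metric cone and tune the curvature of the cone with a parameter $\beta$. The main theorem behind the method, their Theorem 4.1, describes when the cone is CAT(0). The purpose of this paper is to give a simple proof of all three parts of that theorem, which is restated below as Theorem \ref{cone}. We first illustrate the idea and then compare it with earlier work.

\subsection{Example}

Take as the data space a circle of circumference $L$. Its cone is flat away from the apex and has total angle $\pi L/\beta$ there. The cone is CAT(0) when this angle is at least $2\pi$. The borderline value $\beta=L/2$ corresponds to the curvature $k=(2\pi/L)^2$, at which the circle is a great circle of the comparison sphere.

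Now take a geodesic triangle of perimeter $L$ in an arbitrary metric space. It is the image of this circle under a map that does not increase distances. So \emph{every} triangle passes the comparison test at curvature $(2\pi/L)^2$. In a CAT($k$) space, a triangle of any size therefore passes the test at the smaller of $k$ and $(2\pi/L)^2$. The proof consists of raising the curvature from this value to $(\pi/\beta)^2$.

Section \ref{sec:geodesics} carries out this step. Section \ref{sec:cones} states the theorem and translates the CAT(0) property of the cone into an inequality in the base. Section \ref{sec:choosing} describes the admissible values of $\beta$. The lemmas are put together in Appendix \ref{proof-cone}.

\subsection{Related existing studies}

The closest earlier result is the theorem of \citet{ber} that the Euclidean cone over a space is CAT(0) exactly when the space is CAT(1); see \citet[Theorem II.3.14]{bh} and \citet[Theorem 4.7.1]{bbi}. Theorem \ref{cone} follows by rescaling from the two directions of this result, together with the theorem that CAT($k$) implies CAT($k'$) for $k'>k$ \citep[Theorem II.1.12]{bh}. These two theorems contain all the difficulty, and neither is assumed here.

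The proof in \citet{bh} uses a description of all geodesics of the cone and sorts triangles into three classes by their projections to the base. Those with projected perimeter below $2\pi$ are compared with triangles in $\mathbb R^3$, and the other two classes need planar comparison arguments. \citet{kw} also compare in $\mathbb R^3$. They treat large perimeters as evident and quote the comparison between spheres of different radii. The shortest treatment we know is the sketched solution of Exercise 2.1.2 in \citet{akp-inv}, which uses a four-point definition of curvature and lifts spherical model triangles to $\mathbb R^3$. The lifting requires the model triangles to exist, and the change of curvature is again a separate matter.

Most of our ingredients are classical. The quadratic form of the CAT(0) condition goes back to \citet{bt}; see also \citet{sturm}. The truncated cosine, the scalar product on a cone and the monotonicity of comparison angles in the curvature can all be found in \citet{akp-found}. Identity (\ref{eq:H}) below is an algebraic form of Alexandrov's lemma. The inequality $\Delta\geq0$ of Section \ref{sec:geodesics} is familiar in fixed point theory, e.g.\ \citet{ks}. \citet[Proposition 2.10]{bbs} deduce it from Berestovskii's theorem by expanding distances in the cone, and Lemma \ref{lem:cone} uses that computation in both directions. Related transfers between a cone and its base appear in \citet{lm}. Versions of the law of cosines inequality without a perimeter restriction are given in \citet[Proposition 2.9]{bbs} and \citet[Appendix A.2]{schotz}.

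What we have not seen elsewhere is the use of the great circle as a starting point for increasing the curvature. The resulting proof saves work in three places.
\begin{itemize}
\item One monotone function handles the CAT(0) base, the change of $\beta$ and the triangles of large perimeter.
\item One computation gives both directions of the passage between the base and the cone.
\item Only one side of a triangle in the cone is ever constructed. There is no gluing or unfolding of triangles, no theory of Alexandrov angles and no classification of geodesics.
\end{itemize}

\section{Geodesics and curvature bounds}\label{sec:geodesics}

Throughout, $(\X,d)$ is a geodesic metric space, not necessarily complete or locally compact. Let $\M_0$ be the Euclidean plane and, for $k>0$, let $\M_k$ be the sphere of radius $1/\sqrt k$. We read $\pi/\sqrt0$ as $\infty$.

\subsection{CAT(0) and CAT($k$) spaces}

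A \emph{quadruple} consists of points $x,y,z\in\X$ and an interior point $m$ of a geodesic from $y$ to $z$. We always write
\begin{gather*}
a=d(y,m),\quad b=d(m,z),\quad \ell=a+b,\\
u=d(x,y),\quad v=d(x,z),\quad w=d(x,m),\quad L=u+v+\ell.
\end{gather*}
The triangle inequality gives
\begin{equation}\label{eq:tri}
u,v,\ell\leq L/2,\qquad w\leq\min(u+a,\,v+b)\leq L/2.
\end{equation}
Given a triangle $x'y'z'$ in $\M_k$ with the same side lengths as $xyz$, let $m'$ be the point of the side $y'z'$ at distance $a$ from $y'$, and let $w'$ be the distance from $x'$ to $m'$. As in \citet{kw}, the space $\X$ is called CAT($k$) if $w\leq w'$ for every quadruple with $L<2\pi/\sqrt k$.

The distance $w'$ is easy to compute. In the plane $\ell m'=by'+az'$, which gives Stewart's formula
\begin{equation}\label{eq:stewart}
\ell w'^2=bu^2+av^2-ab\ell.
\end{equation}
On $\M_{c^2}$, with $0<c\ell<\pi$, represent points by unit vectors. The identity
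\begin{equation}\label{eq:sine}
\sin(c\ell)\,e^{ica}=\sin(cb)+\sin(ca)\,e^{ic\ell}
\end{equation}
says that $\sin(c\ell)\,m'=\sin(cb)\,y'+\sin(ca)\,z'$. Define, for any quadruple,
\begin{equation*}
\Delta(c)=\sin(c\ell)\cos(cw)-\sin(cb)\cos(cu)-\sin(ca)\cos(cv).
\end{equation*}
When the comparison triangle exists, the scalar product with $x'$ yields
\begin{equation}\label{eq:sphere}
\Delta(c)=\sin(c\ell)\,\{\cos(cw)-\cos(cw')\}.
\end{equation}
By (\ref{eq:tri}) and (\ref{eq:sphere}), for $c>0$,
\begin{equation}\label{eq:cat}
\X\text{ is CAT}(c^2)\iff \Delta(c)\geq0\text{ for all quadruples with }cL<2\pi.
\end{equation}

The CAT(0) condition need only be checked on one geodesic for each pair of points. We include the standard argument.

\begin{lem}\label{lem:one}
In a CAT(0) space with metric $D$, every constant speed geodesic $(q_\tau)_{0\leq\tau\leq1}$ satisfies
\begin{equation}\label{eq:cn}
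D(p,q_\tau)^2\leq(1-\tau)D(p,q_0)^2+\tau D(p,q_1)^2-\tau(1-\tau)D(q_0,q_1)^2
\end{equation}
for all $p$ and $\tau$. Conversely, a metric space is CAT(0) if each pair of points is joined by some geodesic with this property.
\end{lem}

\begin{proof}
By (\ref{eq:stewart}), the right side is the squared comparison distance. For the converse, let $p$ be the point at time $\tau$ on any other geodesic from $q_0$ to $q_1$. The right side is then zero, so $p=q_\tau$. Hence the given geodesics are the only ones.
\end{proof}

\subsection{Increasing the curvature}

The next lemma is the main step. It places no restriction on $L$.

\begin{lem}\label{lem:main}
Let $\X$ be CAT($k$) with $k\geq0$, and let $c>0$ satisfy $c\geq\sqrt k$. Then $\Delta(c)\geq0$ for every quadruple with $c\ell<\pi$ and $cw<\pi$.
\end{lem}

\begin{proof}
If $w=0$, then $u=a$, $v=b$ and $\Delta(c)=0$. Let $w>0$. For $0<\lambda\leq c$, consider the half-angle expression
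\begin{equation*}
h_\lambda(u,a)=\frac{\cos(\lambda(w-a))-\cos(\lambda u)}{2\sin(\lambda w)\sin(\lambda a)}
=\frac{\sin\left(\lambda\frac{u+w-a}{2}\right)}{\sin(\lambda w)}\cdot
\frac{\sin\left(\lambda\frac{u+a-w}{2}\right)}{\sin(\lambda a)}.
\end{equation*}
Since $|w-a|\leq u\leq w+a$, both factors have the form $\sin(\lambda P)/\sin(\lambda Q)$ with $0\leq P\leq Q<\pi/c$. Such a ratio is non-negative and non-decreasing in $\lambda$. Indeed, for $P>0$ its logarithmic derivative is $P\cot(\lambda P)-Q\cot(\lambda Q)\geq0$, because $t\cot t$ decreases on $(0,\pi)$. The same applies to $h_\lambda(v,b)$. Therefore
\begin{equation}\label{eq:H}
H(\lambda):=h_\lambda(u,a)+h_\lambda(v,b)-1
=\frac{\Delta(\lambda)}{2\sin(\lambda w)\sin(\lambda a)\sin(\lambda b)}
\end{equation}
is non-decreasing. The equality in (\ref{eq:H}) comes from expanding $\cos(\lambda(w-a))$ and $\cos(\lambda(w-b))$. The function $H$ extends continuously to $\lambda=0$, with
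\begin{equation}\label{eq:H0}
H(0)=\frac{u^2-(w-a)^2}{4wa}+\frac{v^2-(w-b)^2}{4wb}-1
=\frac{bu^2+av^2-ab\ell-\ell w^2}{4wab}.
\end{equation}

Put $c_0=\min(\sqrt k,\,2\pi/L)\leq c$. We claim that $w\leq w'$ on $\M_{c_0^2}$. If $c_0L<2\pi$, then $c_0^2=k$ and this is the hypothesis. If $c_0L=2\pi$, a comparison triangle is obtained by cutting a great circle into arcs of lengths $u,\ell,v$, and $w'=\min(u+a,v+b)\geq w$ by (\ref{eq:tri}).

It follows that $H(c_0)\geq0$, by (\ref{eq:sphere}) if $c_0>0$, and by (\ref{eq:stewart}) and (\ref{eq:H0}) if $c_0=0$. Hence $H(c)\geq0$, that is, $\Delta(c)\geq0$.
\end{proof}

\section{The metric cones}\label{sec:cones}

\subsection{The cone theorem}

For $\beta\in(0,\infty)$ put
\begin{equation*}
c=\pi/\beta,\qquad \theta(x,y)=\min(c\,d(x,y),\,\pi).
\end{equation*}
Then $\theta$ is a metric on $\X$. The cone $\C_\beta$ is $\X\times[0,1]$ with $\X\times\{0\}$ collapsed to a point, the apex. For $p=(x,r)$ and $q=(y,s)$, set
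\begin{equation}\label{eq:D}
|p|=r,\qquad \langle p,q\rangle=rs\cos\theta(x,y),\qquad
D(p,q)^2=|p|^2+|q|^2-2\langle p,q\rangle.
\end{equation}
Thus each point of $\X$ spans a ray, and $\theta$ is the angle between two rays. The function $D$ is the usual cone metric \citep[Proposition I.5.9]{bh}. Kobayashi and Wynn use $\tilde d_\beta=D/2$, and the constant factor has no effect on the CAT(0) property.

\begin{thm}[\citealp{kw}, Theorem 4.1]\label{cone}
For every geodesic metric space $\X$ the following hold.
\begin{enumerate}
\item When $\X$ is CAT(0), so are all the cones $\C_\beta$, $0<\beta<\infty$.
\item When $\C_{\beta_2}$ is CAT(0) and $0<\beta_1<\beta_2$, so is $\C_{\beta_1}$.
\item When $\X$ is CAT($k$), $k\geq0$, and $0<\beta\leq\pi/\sqrt k$, the cone $\C_\beta$ is CAT(0).
\end{enumerate}
\end{thm}

Appendix \ref{proof-cone} derives this from Lemma \ref{lem:main} and the following criterion.

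\subsection{The CAT(0) condition read in the base}

\begin{lem}\label{lem:cone}
The cone $\C_\beta$ is CAT(0) if and only if every quadruple in $\X$ with $\ell<\beta$ satisfies
\begin{equation}\label{eq:star}
\sin(cb)\cos\theta(x,y)+\sin(ca)\cos\theta(x,z)\leq\sin(c\ell)\cos\theta(x,m).
\end{equation}
\end{lem}

\begin{proof}
Let $q_0=(y,s)$, $q_1=(z,t)$ and $\ell=d(y,z)$. If $\ell<\beta$, take any unit speed geodesic $\gamma$ from $y$ to $z$ and put
\begin{equation*}
\iota(\rho e^{ica})=(\gamma(a),\rho),\qquad 0\leq\rho\leq1,\quad 0\leq a\leq\ell.
\end{equation*}
If $\ell\geq\beta$, put $\iota(\rho)=(y,\rho)$ and $\iota(-\rho)=(z,\rho)$ for $0\leq\rho\leq1$. In both cases (\ref{eq:D}) shows that $\iota$ embeds a convex subset of $\mathbb C$ isometrically in the cone, sending $0$ to the apex. So
\begin{equation*}
q_\tau=\iota\big((1-\tau)s+\tau t e^{i\theta(y,z)}\big)
\end{equation*}
is a geodesic from $q_0$ to $q_1$, and $|q_\tau|^2=(1-\tau)s^2+\tau t^2-\tau(1-\tau)D(q_0,q_1)^2$. For this geodesic and $p=(x,r)$, inequality (\ref{eq:cn}) therefore reduces to
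\begin{equation}\label{eq:concave}
(1-\tau)\langle p,q_0\rangle+\tau\langle p,q_1\rangle\leq\langle p,q_\tau\rangle.
\end{equation}
By Lemma \ref{lem:one}, the cone is CAT(0) exactly when (\ref{eq:concave}) always holds.

For $\ell\geq\beta$ it is automatic. The function $\rho\mapsto\langle p,\iota(\rho)\rangle$ has slope $-r\cos\theta(x,z)$ on $[-1,0]$ and slope $r\cos\theta(x,y)$ on $[0,1]$. It is concave because $\theta(x,y)\geq\pi-\theta(x,z)$.

For $\ell<\beta$, (\ref{eq:concave}) is an equality if one of $r,s,t,\ell,\tau,1-\tau$ vanishes. Otherwise $(1-\tau)s+\tau te^{ic\ell}=\rho e^{ica}$ with $\rho>0$ and $0<a<\ell$, so that $q_\tau=(m,\rho)$ with $m=\gamma(a)$. Comparison with (\ref{eq:sine}) gives
\begin{equation*}
(1-\tau)s=\rho\,\frac{\sin(cb)}{\sin(c\ell)},\qquad
\tau t=\rho\,\frac{\sin(ca)}{\sin(c\ell)}.
\end{equation*}
Thus (\ref{eq:concave}) is (\ref{eq:star}) multiplied by $r\rho/\sin(c\ell)>0$. Every quadruple with $\ell<\beta$ arises in this way: take $r=s=t=1$ and let $\tau$ run through $(0,1)$.
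\end{proof}

\section{Choosing $\beta$}\label{sec:choosing}

The arguments for parts (3) and (2) in Appendix \ref{proof-cone} identify the admissible values of $\beta$ exactly. This recovers Berestovskii's criterion for a geodesic base.

\begin{cor}
The cone $\C_\beta$ is CAT(0) if and only if $\X$ is CAT($\pi^2/\beta^2$).
\end{cor}

We can now check the opening example. A circle of circumference $L$ is a great circle of $\M_k$ for $k=(2\pi/L)^2$. It is therefore CAT($k$), and every $\beta\leq L/2$ is admissible. For $\beta>L/2$, take $x,y,z$ equally spaced and $m$ opposite to $x$. Then $\phi=cL/6<\pi/3$ and
\begin{equation*}
\Delta(c)=\sin2\phi\cos3\phi-2\sin\phi\cos2\phi=-2\sin^2\phi\,\sin3\phi<0.
\end{equation*}
By (\ref{eq:cat}) and the corollary, the cone is not CAT(0). So the bound $\pi/\sqrt k$ in Theorem \ref{cone} cannot be increased.

\section{Conclusion}

The CAT($k$) condition on a space and the CAT(0) condition on its cone are both governed by the sign of $\Delta$. After division by three sines, $\Delta$ is a monotone function of the curvature parameter. Each quadruple has a value of that parameter at which the sign is known, either from the curvature bound or from the triangle inequality alone. For this reason reducing $\beta$ preserves the CAT(0) property, and large triangles impose no further condition.

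\appendix

\section{Proof of Theorem \ref{cone}}\label{proof-cone}

(3) Here $c=\pi/\beta\geq\sqrt k$. By Lemma \ref{lem:cone}, it suffices to verify (\ref{eq:star}) for a quadruple with $\ell<\beta$.

If $w<\beta$, Lemma \ref{lem:main} gives $\Delta(c)\geq0$. We have $\theta(x,m)=cw$. We also have $\cos\theta(x,y)\leq\cos(cu)$ and $\cos\theta(x,z)\leq\cos(cv)$, since truncation at $\pi$ can only replace a cosine by $-1$. This proves (\ref{eq:star}).

If $w\geq\beta$, then $\theta(x,m)=\pi$, so $\theta(x,y)\geq\pi-ca$ and $\theta(x,z)\geq\pi-cb$. The left side of (\ref{eq:star}) is then at most
\begin{equation*}
-\sin(cb)\cos(ca)-\sin(ca)\cos(cb)=-\sin(c\ell),
\end{equation*}
which is the right side.

(1) This is the case $k=0$ of (3).

(2) Put $c=\pi/\beta_2$ and take a quadruple with $cL<2\pi$. By (\ref{eq:tri}), all of $u,v,w,\ell$ are less than $\beta_2$. So Lemma \ref{lem:cone} gives (\ref{eq:star}) with no truncation, that is, $\Delta(c)\geq0$. By (\ref{eq:cat}), $\X$ is CAT($c^2$). Since $\beta_1<\pi/c$, part (3) shows that $\C_{\beta_1}$ is CAT(0). \qed

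\end{document}
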